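# Proof of the matrix integration formula for deterministic diffuse multipath channels with discrete inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula is proved for the information rate of time-invariant linear vector channels with a finite input alphabet. The number of antennas is fixed, the symbol vectors are independent and identically distributed, and the receiver knows the channel and the noise level. The limit is that of many weak echoes, expressed by a deterministic delocalization condition on time-gated products of channel filters. Under this condition the rate depends only on the limiting distribution of the frequency response. This holds at every signal-to-noise ratio, including the range in which the saddle-point equation has several solutions, and requires no random taps, phase scrambling or pilots. For one real antenna, or one complex antenna with phase-shift keying on at least three phases, the result is the formula that Takeda, Hatabu and Kabashima obtained by replacing a gauge transformation with a Haar matrix. For several antennas the order parameter is a matrix, and the result covers a multipath Kronecker model with arbitrary correlations. The optimal bit error rate follows when the minimizing saddle point is unique and the limiting response has full column rank.

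## 1. Introduction

For Gaussian inputs, the mutual information of a linear vector channel is a log-determinant. For the discrete inputs used in practice, the main source of formulae has been the replica method. Tanaka [1] treated matrices with independent entries, and Takeda, Uda and Kabashima [2] treated rotationally invariant ones.

Takeda, Hatabu and Kabashima [3] went further. They argued that the transmitted symbols randomize a dense channel through a gauge transformation, and that this transformation may be replaced by a Haar matrix. A fixed channel would then obey the formula of the invariant ensemble with the same spectrum. They left the validation of this step open. Some restriction is necessary: a later replica analysis [4] found corrections when the transmit antennas are correlated.

The rigorous results known to us use randomness of the matrix. They cover Gaussian matrices [5, 6], products with a Gaussian factor [7], and invariant ensembles at high temperature [8]. Tulino *et al* [9] conjectured an extension to Fourier matrices, and Li *et al* [8] asked whether the mutual information is universal. For delocalized structured matrices, universality is known for a bounded number of message-passing iterations [10–12]. That does not determine optimal performance when several saddle points coexist, since the iteration may stop at the wrong one. For intersymbol interference, the usual tools are bounds [13] and trellis simulation [14]. State evolution is also available for random convolutions with a large number of channels [15].

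In this article we prove the formula, at all noise levels, for a class of deterministic channels. These are convolutions whose echoes are diffuse in the sense of Section 2. The antennas may be strongly correlated, and the delays may be spread over arbitrarily many scales.

The starting observation is that a convolution is already a spatially coupled system, so the best saddle point invades the others as a front. We establish this by the potential argument of threshold saturation [16–18]. The front may need an unbounded number of iterations to move appreciably, whereas only boundedly many can be analyzed. The main new step removes this difficulty. We construct the messages of the moving front directly from the transmitted symbols and show that they are almost predictable from their own past. They therefore add almost no information to the channel output. The messages are those of expectation consistency and orthogonal message passing [19, 20], in a decision-feedback order related to [21]. The last step is an area argument, as in [22, 6].

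Section 2 defines the model. Section 3 states and proves the theorem. Section 4 verifies its hypothesis for explicit channels and treats the Kronecker model. Section 5 is a summary, and the Appendix proves the central limit theorem that we need.

## 2. Model definition

We work over the real numbers; a complex system is a real system of twice the dimension. The symbols $b_i\in\mathbb R^K$ are independent copies of a vector $b$ with finite support, mean zero and covariance $\Sigma\succ0$. The output is

$$r_i=\sum_j h_{i-j}b_j+\eta_i,\qquad i\in\mathbb Z. \tag{1}$$

The taps $h_d$ are real $L\times K$ matrices, finitely many of which are nonzero. The $\eta_i$ are independent standard Gaussian vectors, so the noise level is absorbed in the taps. We abbreviate (1) to $r=Hb+\eta$, denote the $j$th block column of $H$ by $H_j$, and put

$$J=H^{T}H,\qquad \hat H(\omega)=\sum_d h_de^{\mathrm i d\omega},\qquad \Lambda(\omega)=\hat H(\omega)^\dagger\hat H(\omega).$$

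Integrals over frequency use the uniform probability measure, and matrix inequalities refer to the positive semidefinite order.

In a block of length $N$, only $b_1,\dots,b_N$ are sent. The mutual information is subadditive in $N$, so the rate

$$\mathcal I=\lim_{N\to\infty}N^{-1}I(b_1,\dots,b_N;r)$$

exists. We consider a sequence of channels indexed by $m$, with the law of $b$ fixed.

**Definition.** The sequence is *diffuse with limit $\rho$* if the following hold.

**(A1)** The law $\rho_m$ of $\Lambda_m(\omega)$ converges weakly to $\rho$, and $\sup_m\int\operatorname{tr}\Lambda_m^2\,d\omega<\infty$.

**(A2)** Let $f_1,\dots,f_k$ be any bounded continuous complex-valued functions of a matrix, and let $C_l$ be the convolution on $\ell^2(\mathbb Z)$ with symbol $f_l(\Lambda_m(\omega))$. Then

$$\sup\big|(C_1P_1C_2\cdots P_{k-1}C_k)_{ij}\big|\longrightarrow0 ,$$

where the supremum is over $i\ne j$ and over coordinate projections $P_l$ onto finite or infinite intervals.

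Thus no nonzero delay carries a finite correlation, even after time gating. No rate of convergence is required, and the coupling between antennas at equal times is unrestricted.

We use the following standard facts [23]. The information that $Ax+\eta$ carries about a finite-valued vector $x$ depends only on the *Gram matrix* $S=A^TA$. Independent observations add their Gram matrices, and an observation with a smaller Gram matrix can be simulated from one with a larger. If $F(S)$ is the information, $C$ the posterior covariance and $E(S)=\mathbb E\,C$, then

$$dF=\tfrac12\operatorname{tr}(E\,dS),\qquad dE=-\mathbb E[C\,dS\,C]. \tag{2}$$

These identities also hold conditionally on side information. In particular, for channels with $\Lambda\preceq\Lambda'$,

$$0\le\mathcal I'-\mathcal I\le\tfrac12\int\operatorname{tr}\Sigma(\Lambda'-\Lambda)\,d\omega. \tag{3}$$

We also use the theorem of M. Riesz [24]: restricting a Fourier series to an interval of indices is bounded on $L^q$ for $1<q<\infty$, uniformly in the interval.

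## 3. Analytical scheme

### 3.1. Free energy and main result

From now on, $F(S)$ and $E(S)$ refer to a single symbol $b$ and a real $K\times K$ matrix $S\succeq0$. Define

$$\Phi(S)=F(S)+\frac12\int\ln\det\big[I+E(S)(\Lambda-S)\big]\,d\rho(\Lambda). \tag{4}$$

We call $S$ a *saddle point* if

$$E(S)=\int\big(E(S)^{-1}-S+\Lambda\big)^{-1}d\rho(\Lambda). \tag{5}$$

Let $\phi(\rho)$ be the minimum of $\Phi$ over the saddle points. A *minimizer* is a saddle point attaining it.

**Theorem.** *Let the channels be diffuse with limit $\rho$.*

*(i) The information rate $\mathcal I_m$ converges to $\phi(\rho)$.*

*(ii) Suppose that the minimizer $S_\star$ is unique and that $\Lambda\succ0$ holds $\rho$-almost surely. Let $i$ be uniform on $\{1,\dots,N\}$. As $N\to\infty$ and then $m\to\infty$, the law of $(b_i,\mathbb E[b_i|r])$ converges to the joint law of $b$ and its posterior mean in the single-symbol channel with Gram matrix $S_\star$.*

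*(iii) Suppose that a group of orthogonal matrices preserves the law of $b$ and commutes with every $\Lambda_m(\omega)$. Then (i) and (ii) also hold when only saddle points commuting with the group are admitted.*

In (ii), convergence means that $\lim_m\limsup_N$ of the Wasserstein distance is zero. A component with values $\pm1$ and posterior mean $\hat b$ has optimal error probability $(1-\mathbb E|\hat b|)/2$. Hence (ii) gives the bit error rate for BPSK and Gray-coded QPSK.

For the proof we introduce

$$V(S)=\big(E(S)^{-1}-S\big)^{-1},\qquad \mathcal S_\rho(V)=\Big[\int(V^{-1}+\Lambda)^{-1}d\rho\Big]^{-1}-V^{-1}.$$

The second matrix is real because $\Lambda(-\omega)=\overline{\Lambda(\omega)}$. Equation (5) reads $S=\mathcal S_\rho(V(S))$. Moreover $\Phi(S)=\Psi(S)+g_\rho(V(S))$, where

$$\Psi(S)=F(S)-\tfrac12\ln\det(I+V(S)S),\qquad g_\rho(V)=\tfrac12\int\ln\det(I+V\Lambda)\,d\rho .$$

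Put $Q(S,V)=S(I+VS)^{-1}$, which is increasing in $S$. Differentiation using (2) gives

$$d\Psi=-\tfrac12\operatorname{tr}\big[Q(S,V(S))\,dV(S)\big],\qquad dg_\rho=\tfrac12\operatorname{tr}\big[Q(\mathcal S_\rho(V),V)\,dV\big]. \tag{6}$$

**Lemma 1.**

*(a) $V(S)$ is decreasing, and $0\prec V(S)\preceq V(0)=\Sigma$. The matrix $\mathcal S_\rho(V)$ is decreasing in $V$, increasing in $\Lambda$, and lies between $0$ and $\int\Lambda\,d\rho$.*

*(b) Let $S\succ0$ and $z=b+n$, with $n\sim\mathcal N(0,S^{-1})$ independent of $b$. Every estimator $w(z)$ with $\mathbb E[wn^T]=0$ satisfies $\mathbb E(b-w)(b-w)^T\succeq V(S)$. The estimator*

$$w_S(z)=V(S)\big(E(S)^{-1}\mathbb E[b|z]-Sz\big)$$

*satisfies the constraint and attains equality.*

*(c) The saddle points form a nonempty compact set. If $\mathcal S_\rho(V(S))\succeq S$ or $\mathcal S_\rho(V(S))\preceq S$, then $\phi(\rho)\le\Phi(S)$. Also, $\phi(\rho)$ is at most the entropy $\mathcal H$ of $b$.*

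*Proof.* (a) By (2), for $dS\succeq0$,

$$d(E^{-1}-S)=E^{-1}\,\mathbb E[(C-E)\,dS\,(C-E)]\,E^{-1}\succeq0 .$$

The claims on $\mathcal S_\rho$ follow from

$$x^T\mathcal S_\rho(V)x=\min_{y(\cdot):\,\int y\,d\rho=0}\int\big[(x+y)^\dagger\Lambda(x+y)+y^\dagger V^{-1}y\big]d\rho .$$

(b) The mean Jacobian of $\mathbb E[b|z]$ is $ES$, so that of $w_S$ is zero. Gaussian integration by parts gives $\mathbb E[w_Sn^T]=0$. The error is

$$b-w_S=V\big(E^{-1}(b-\mathbb E[b|z])+Sn\big),$$

which is orthogonal to every admissible $w$. Its covariance is therefore minimal and equals $\mathbb E(b-w_S)b^T=V$.

(c) Suppose that $S'=\mathcal S_\rho(V(S))\succeq S$. On the segment $S_t$ from $S$ to $S'$ we have $\mathcal S_\rho(V(S_t))\succeq S'\succeq S_t$ and $dV\preceq0$. By (6), $\Phi$ does not increase. If $S'\preceq S$, both signs reverse and the conclusion is the same. Iteration gives a bounded monotone sequence, whose limit is a saddle point with value at most $\Phi(S)$. Starting from $S=0$ proves existence, and compactness follows from (a) and continuity.

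Finally take $S=sI$ with $s\to\infty$. The alphabet is finite, so $sE(sI)\to0$ and $V(sI)\to0$. Hence $\phi(\rho)\le\mathcal H+g_\rho(V(sI))\to\mathcal H$. ∎

Let $\rho$ and $\rho'$ be the laws of $\Lambda$ and $\Lambda'$, where either $\Lambda'\succeq\Lambda$ almost surely or $\Lambda'\preceq\Lambda$ almost surely. Applying (c) for $\rho'$ to a minimizer $S_\star$ for $\rho$ gives

$$\phi(\rho')-\phi(\rho)\le g_{\rho'}(V_\star)-g_\rho(V_\star),\qquad V_\star=V(S_\star). \tag{7}$$

Using (7) in both directions shows that $\phi$ obeys the bound (3).

### 3.2. Construction of a travelling front

In Sections 3.2 and 3.3 we assume that

$$cI\preceq\Lambda_m(\omega)\preceq c^{-1}I \tag{8}$$

for some $c>0$. We fix a minimizer $S_\star$ of least trace.

A *profile* is a bounded sequence $\mathbf V=(V_j)$ of positive semidefinite matrices, regarded as a block-diagonal operator. Let $\mathbf V^{(i)}$ be the same profile with $V_i$ replaced by zero, and put

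$$R(\mathbf V)=I+H\mathbf VH^T,\qquad \mathbf Q(\mathbf V)=H^TR(\mathbf V)^{-1}H,\qquad \mathcal S_i(\mathbf V)=\mathbf Q(\mathbf V^{(i)})_{ii}.$$

Thus $\mathcal S_i$ is the Gram matrix seen by symbol $i$ when the others are treated as Gaussian interference. The matrix inversion lemma gives $\mathbf Q(\mathbf V)_{ii}=Q(\mathcal S_i(\mathbf V),V_i)$ and

$$x^T\mathcal S_i(\mathbf V)x=\min_{y:\,y_i=x}\Big\{y^TJy+\sum_{j\ne i}y_j^TV_j^{-1}y_j\Big\}, \tag{9}$$

with singular blocks understood by continuity. Hence $\mathcal S_i$ is decreasing and lies between $cI$ and $c^{-1}I$. It is Lipschitz in the operator norm of $\mathbf V$, uniformly in $m$. It is also continuous under bounded pointwise convergence of profiles, which is strong operator convergence. For a constant profile it equals $\mathcal S_{\rho_m}(V)$.

Condition (A2) implies that

$$\sup_{i\neq j}\|\mathbf Q(\mathbf V)_{ij}\|\longrightarrow0, \tag{10}$$

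uniformly over profiles of bounded norm and bounded total variation. Indeed, $\mathbf Q$ is uniformly approximated by polynomials in $J$ and $\mathbf V$. Such a profile is an absolutely summable combination of interval projections with matrix coefficients.

The next lemma provides a causal schedule using finitely many kinds of message. Message $k$ at site $i$ has quality $S^k$ and is produced at time $i+\tau_k$. It uses message $\ell_k(j)$ at site $i+j$ for each $j\ne0$. The label $0$, with $S^0=0$, means no information.

**Lemma 2.** *For each $\delta>0$ there is a finite set $\mathcal N$ of matrices with the following property. For all large $m$, there are distinct $S^1,\dots,S^M\in\mathcal N$ with $S^M=S_\star$, real numbers $\tau_k$, and maps $\ell_k:\mathbb Z\to\{0,\dots,M\}$ such that, for $1\le k\le M$,*

$$j+\tau_{\ell_k(j)}<\tau_k\quad\text{whenever } j\ne0,\ \ell_k(j)\ne0, \tag{11}$$

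$$\mathcal S_0\big((V(S^{\ell_k(j)}))_j\big)+\delta I\succeq S^k . \tag{12}$$

*The number of jumps of each $\ell_k$ is bounded independently of $m$.*

*Proof. Step 1: a pinned recursion.* Let

$$\epsilon_m=\sup_{V_\star\preceq V\preceq\Sigma}\|\mathcal S_{\rho_m}(V)-\mathcal S_\rho(V)\|,$$

which tends to zero. Keep $S_i^{(n)}=S_\star$ for $i\le0$. For $i\ge1$, set $S_i^{(0)}=0$ and

$$S_i^{(n+1)}=\mathcal S_i\big((V(S_j^{(n)}))_j\big)-\epsilon_mI .$$

For large $m$, induction shows that $0\preceq S_i^{(n)}\preceq S_\star$, and that $S_i^{(n)}$ increases in $n$ and decreases in $i$. The last property uses translation invariance. Let $S_i=\lim_nS_i^{(n)}$ and $S_\infty=\lim_iS_i$, and write $V_i=V(S_i)$ and $V_\infty=V(S_\infty)$. Then

$$S_i=\mathcal S_i(\mathbf V)-\epsilon_mI\quad(i\ge1),\qquad S_\infty=\mathcal S_{\rho_m}(V_\infty)-\epsilon_mI. \tag{13}$$

*Step 2: $S_\infty\to S_\star$.* For profiles with a summable difference, consider the Fredholm determinant

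$$\tfrac12\ln\det\big[R(\mathbf V')R(\mathbf V)^{-1}\big]=\tfrac12\int\sum_i\operatorname{tr}(\mathbf Q_{ii}\,dV_i),$$

where the integral is along any smooth trace-class path between them. Let $D_n$ be its value for $V_i'=V_{i-n}$. Additivity and translation invariance give $D_n=nD_1$.

We evaluate $D_n$ along the straight path. The sites $i>n$ contribute $o(n)$, because their total trace variation is $\sum_{i=1}^n\operatorname{tr}(V_\infty-V_i)$. When both $i$ and $n-i$ are large, the profile seen from $i$ approaches the constant $(1-t)V_\infty+tV_\star$. Dividing by $n$ and using (6), we obtain

$$D_1=g_{\rho_m}(V_\star)-g_{\rho_m}(V_\infty).$$

Next we evaluate $D_1$ along the path $S_i(t)=(1-t)S_i+tS_{i-1}$, $V_i(t)=V(S_i(t))$. Here $\dot V_i\preceq0$, and $\sum_i\|\dot V_i\|$ is bounded uniformly in $m$. Adding the increments of $\Psi$, which telescope, gives

$$\Phi(S_\star)-\Phi(S_\infty)+o(1)=\frac12\int_0^1\sum_{i\ge1}\operatorname{tr}\Big\{\big[Q(S_i(t),V_i(t))-Q(\mathcal S_i(\mathbf V(t)),V_i(t))\big](-\dot V_i)\Big\}dt. \tag{14}$$

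The profiles $\mathbf V(t)$ are monotone, so (10) applies. Uniformly in $i$ and $t$,

$$\frac{d}{dt}\mathcal S_i(\mathbf V(t))=-\sum_{j\ne i}\mathbf Q(\mathbf V^{(i)}(t))_{ij}\,\dot V_j\,\mathbf Q(\mathbf V^{(i)}(t))_{ji}=o(1).$$

Together with (13), this gives $\mathcal S_i(\mathbf V(t))\preceq S_i+o(1)I\preceq S_i(t)+o(1)I$. The right side of (14) is therefore at least $-o(1)$. Every limit point of $S_\infty$ is thus a minimizer lying below $S_\star$. By the choice of $S_\star$, it equals $S_\star$.

*Step 3: finitely many labels.* Since $S_1\succeq S_\infty$, for large $m$ there is a $T$ with $S_1^{(T+1)}\succeq S_\star-\frac\delta2I$. Now freeze the sites $i>W$ at zero throughout the recursion. The profiles remain monotone, and for large $W$ we still have $S_1^{(T+1)}\succeq S_\star-\delta I$. Both $T$ and $W$ may depend on $m$.

Choose a finite set $\mathcal N\ni S_\star$ of positive definite matrices such that each $0\preceq S\preceq S_\star$ has some $S'\in\mathcal N$ with $S\preceq S'\preceq S+\frac\delta2I$. For each $1\le n\le T$, divide $\{1,\dots,W\}$ into at most $1+2\operatorname{tr}S_\star/\delta$ intervals on which $\operatorname{tr}S_i^{(n)}$ varies by at most $\delta/2$. Label the nodes $(i,n)$ in an interval by an element $S'$ associated with its left endpoint. Every label then lies between $S_i^{(n)}$ and $S_i^{(n)}+\delta I$. Give the additional node $(1,T+1)$ the label $S_\star$.

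Let $S^1,\dots,S^M=S_\star$ be the labels that occur. Among the nodes labelled $S^k$, take those with the largest $i$. Let $(i_k,n_k)$ be the one of these with the smallest $n$, and put

$$\tau_k=-i_k+\frac{n_k}{T+2}.$$

Extend the labelling by $S_\star$ on $i\le0$ and by zero on the remaining nodes. Let $\ell_k(j)$ be the index of the label of $(i_k+j,n_k-1)$. Monotonicity of $\mathcal S_0$ gives (12).

If $l=\ell_k(j)\ne0$, then $i_k+j\le i_l$, and equality forces $n_l<n_k$. For a pinned site the inequality is strict because $i_M\ge1$. This proves (11). ∎

### 3.3. Side information of negligible rate

In the next statement, $b$ denotes the whole block. Limits in $m$ are taken along a subsequence, which can be extracted from any given subsequence.

**Proposition 1.** *Assume (8), and let $\varepsilon>0$. There is side information $U$, built from the symbols, the noise and independent randomness, with the following properties. The bounds refer to $\limsup_m\limsup_N$.*

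*(a) $N^{-1}I(b;U|r)\le\varepsilon$.*

*(b) $N^{-1}\mathbb E\|H(b-\mathbb E[b|r,U])\|^2\le\int\operatorname{tr}[V_\star Q(\Lambda,V_\star)]\,d\rho+\varepsilon$.*

*(c) $U$ contains variables $z_i$ such that the law of $(b_i,z_i-b_i)$ does not depend on $i$ or $N$. As $m\to\infty$, the difference $z_i-b_i$ becomes a centred Gaussian vector independent of $b_i$, with covariance at most $S_\star^{-1}+\varepsilon I$.*

*Proof.* We first include in $U$ independent auxiliary symbols at all sites outside the block, and add their responses to $r$. This costs no information and makes the system stationary. We also include a memoryless observation of each symbol with Gram matrix $\delta I$, at a cost of at most $\frac\delta2\operatorname{tr}\Sigma$ per symbol.

In Steps 1–4, $H$, $r$ and $\mathcal S_0$ refer to the augmented channel. By (9), the augmentation increases $\mathcal S_0$ by at least $\delta I$. Hence (12) now holds without the term $\delta I$.

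*Step 1: a fixed point.* Pass to a subsequence on which the matrices $S^k$ are constant. For positive semidefinite $\mathbf A=(A_1,\dots,A_M)$, with $A_0=\Sigma$, define

$$\mathcal T_k(\mathbf A)=\lim_m\mathcal S_0\big((A_{\ell_k(j)})_j\big).$$

The limit exists along a further subsequence by the Arzelà–Ascoli theorem. Start from $\mathbf A^{(0)}=0$ and iterate $A_k^{(t+1)}=V(\mathcal T_k(\mathbf A^{(t)}))$. The iterates increase, and by (12) they are bounded by $(V(S^k))_k$. Their limit $\mathbf A^*$ satisfies

$$A^*_k=V(\hat S_k),\qquad \hat S_k:=\mathcal T_k(\mathbf A^*)\succeq S^k .$$

Put $w_k=w_{\hat S_k}$ for $k\ge1$, and $w_0=0$. Define

$$R_k=I+\sum_{j\ne0}H_jA^*_{\ell_k(j)}H_j^T,\qquad f_k=R_k^{-1}H_0\,(H_0^TR_k^{-1}H_0)^{-1}.$$

A *sweep* maps a family of messages $z_{k,i}=b_i+n_{k,i}$ to the family

$$z^+_{k,0}=f_k^T\Big(r-\sum_{j\ne0}H_j\,w_{\ell_k(j)}(z_{\ell_k(j),j})\Big), \tag{15}$$

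with the translated formula at other sites. Since $f_k^TH_0=I$, the new error is

$$n^+_{k,0}=f_k^T\eta+\sum_{j\ne0}f_k^TH_j\,\xi_{\ell_k(j),j},\qquad \xi_{l,j}=b_j-w_l(z_{l,j}). \tag{16}$$

*Step 2: loss of the initial condition.* The Gaussian recursion associated with two runs of (16) is

$$\Gamma^+_k=\lim_m f_k^T\Big(I+\sum_{j\ne0}H_j\,e_{\ell_k(j)}H_j^T\Big)f_k,\qquad e_l=\mathbb E\,\xi_l\xi_l'^{\,T}. \tag{17}$$

Here the errors $n_l,n'_l$ are jointly Gaussian and independent of the symbol, with cross-covariance $\Gamma_l$. We take a subsequence on which the limit exists. We first analyze (17) as a deterministic recursion and justify it in Step 3.

Applied to two identical runs, (17) preserves the covariances $\hat S_k^{-1}$. Now take two runs with these covariances and with $\Gamma^{(0)}_k=0$.

If $0\preceq\Gamma_l\preceq\hat S_l^{-1}$, the two errors consist of a common part $\nu\sim\mathcal N(0,\Gamma_l)$ and independent remainders. Let $\bar w_l(b+\nu)$ be the average of $w_l$ over the remainder. Then $e_l$ is the error covariance of $\bar w_l$, so $0\preceq e_l\preceq A_l^*$. Also $\mathbb E[\bar w_l\nu^T]=0$, so Lemma 1(b) gives $e_l\succeq V(\Gamma_l^{-1})$ whenever $\Gamma_l\succ0$.

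The Gauss–Markov inequality $f^TRf\succeq(H_0^TR^{-1}H_0)^{-1}$, valid when $f^TH_0=I$, now gives

$$\mathcal T_k(\mathbf e)^{-1}\preceq\Gamma_k^+\preceq\hat S_k^{-1}.$$

By induction, $\mathbf e^{(t)}\succeq\mathbf A^{(t)}$. Therefore $\Gamma^{(t)}_k\to\hat S_k^{-1}$, and the mean square distance between the two runs tends to zero.

*Step 3: the messages.* Let $n^{(0)}_{k,i}$ and $\zeta_{k,i}$ be independent $\mathcal N(0,\hat S_k^{-1})$ vectors. Run $d$ sweeps from $b+n^{(0)}$ to obtain $b+n^{(d)}$. For $0<\gamma<1$, define

$$U_{k,i}=b_i+\sqrt{1-\gamma}\;n^{(d)}_{k,i}+\sqrt\gamma\,\zeta_{k,i}. \tag{18}$$

Run $d$ sweeps from these variables to obtain $\hat U=b+n'^{(d)}$.

In carrying out the sweeps we make two approximations.

- In both occurrences in $f_k$, we replace $R_k^{-1}$ by a polynomial in $R_k$ that is uniformly close to it. The identity $f_k^TH_0=I$ is retained.
- We replace $w_l$ by a polynomial that is close to it in $L^2$ of a wide Gaussian measure. This measure is chosen to dominate, up to a constant, the laws of $b+n$ for all noise covariances near $\hat S_l^{-1}$. At each sweep we subtract the linear term that makes the limiting mean Jacobian zero, and the constant that centres $\xi$.

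The filters in (16) are now finitely supported. Their entries are finite combinations of rows of products of bounded convolutions and interval projections. Riesz's theorem bounds their Fourier transforms in every $L^q$ with $q<\infty$.

The coefficients multiplying $\xi$ tend uniformly to zero by (A2). The correlation of two such filters at a lag $a\ne0$ is a combination of $(0,a)$ entries of longer products of the same kind, with the intervals of the second filter shifted by $a$. It also tends uniformly to zero.

Lemma 3 of the Appendix therefore applies. At each site the errors are asymptotically jointly Gaussian and independent of the symbol. They obey (17) with the approximating filters and estimators. The same lemma shows that $n^{(d)}$ is asymptotically independent of $n^{(0)}$ at that site, so the two runs start with zero cross-covariance.

By Gaussian integration by parts, the linear corrections vanish as the approximations improve. Recursion (17) is continuous, and only $2d$ sweeps occur. The limiting covariances can thus be made arbitrarily close to those of Step 2. Given $\gamma$, we choose first $d$ and then the approximations so that

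$$\limsup_m\mathbb E\|n^{(d)}_{k,0}-n'^{(d)}_{k,0}\|^2\le\gamma^2\qquad(1\le k\le M). \tag{19}$$

We include in $U$ the variables (18) at all sites within a sufficiently large distance of the block. This distance depends on $m$ but not on $N$. Taking $z_i=U_{M,i}$ proves (c), since $\hat S_M\succeq S_\star$.

*Step 4: the information cost.* Reveal the $U_{k,i}$ in increasing order of $i+\tau_k$. By (11) and (15), $\hat U_{k,i}$ is a function of $r$ and finitely many strictly earlier messages. Moreover,

$$U_{k,i}-\hat U_{k,i}=\sqrt\gamma\,\zeta_{k,i}+D_{k,i},\qquad D_{k,i}=\sqrt{1-\gamma}\,n^{(d)}_{k,i}-n'^{(d)}_{k,i},$$

and $D_{k,i}$ is independent of $\zeta_{k,i}$. By (19), $\limsup_m\mathbb E\|D_{k,i}\|^2=O(\gamma^2)$.

Given all the randomness except $\zeta$, the messages are independent Gaussians with covariances $\gamma\hat S_k^{-1}$. By the chain rule and the Gaussian bound on differential entropy $h$, revealing one message costs at most

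$$h(\sqrt\gamma\,\zeta_{k,i}+D_{k,i})-h(\sqrt\gamma\,\zeta_{k,i})\le\frac1{2\gamma}\mathbb E\,D_{k,i}^T\hat S_kD_{k,i}=O(\gamma).$$

Messages near the two ends may lack some predecessors. Each has finite cost, and their number does not depend on $N$. The total cost per symbol is therefore at most $\frac\delta2\operatorname{tr}\Sigma+O(M\gamma)$. Choosing first $\delta$ and then $\gamma$ proves (a).

*Step 5: estimation.* Return to the original $H$. Apply the polynomial version of $w_M$, corrected as in Step 3, to $U_{M,i}$. Call the result $w_i$ and put $\xi=b-w$. Up to an arbitrarily small error, the limiting covariance of $\xi_0$ is $A_M^*\preceq V_\star$.

Let $R$ correspond to the constant profile $V_\star$. The estimator $\hat b=w+V_\star H^TR^{-1}(r-Hw)$ satisfies

$$H(b-\hat b)=R^{-1}H\xi-(I-R^{-1})\eta .$$

Again approximate $R^{-1}$ by a polynomial, so that end effects do not grow with $N$. The mean square error per site is then a noise term plus terms $\mathbb E\,\xi_0^T(G\xi)_0$ and $\mathbb E\,\xi_0^T(B\eta)_0$. Here $G\succeq0$ is a polynomial in $J$ and $V_\star$, and $B$ is a bounded convolution.

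Add $B\eta$ and the off-diagonal part of $G\xi$ to the fields in Lemma 3. They are asymptotically Gaussian, and $\xi_0$ has zero mean Jacobian. Their correlations with $\xi_0$ therefore vanish. The error is thus asymptotically that obtained when $\xi$ is white and independent of $\eta$. Up to the approximation errors, it is bounded by the trace per site of

$$R^{-1}(R-I)R^{-1}+(I-R^{-1})^2=I-R^{-1}.$$

This trace converges to the integral in (b). ∎

### 3.4. Proof of the theorem

*Part (i).* First assume (8). Let $\mathcal I_m(t)$, $\phi(t)$ and $g_t$ refer to the channel $t\Lambda_m$. Increasing $t$ by $\tau$ amounts to adding an independent observation $r'$ with Gram operator $\tau J$. By the chain rule and (2),

$$I(b;r'|r)\le I(b;U|r)+\frac\tau2\,\mathbb E\|H(b-\mathbb E[b|r,U])\|^2 .$$

Apply Proposition 1 to $t\Lambda_m$ and let $\varepsilon\to0$. For $t\ge\tau$, concavity of $g_t$ in $t$ and (7) give

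$$\limsup_m\big[\mathcal I_m(t+\tau)-\mathcal I_m(t)\big]\le\tau\,\partial_tg_t(V_\star)\le g_t(V_\star)-g_{t-\tau}(V_\star)\le\phi(t)-\phi(t-\tau).$$

Sum over a grid and let $\tau\to0$, using the Lipschitz bound (3). For $0\le t_1<t_2$ we obtain

$$\limsup_m\big[\mathcal I_m(t_2)-\mathcal I_m(t_1)\big]\le\phi(t_2)-\phi(t_1). \tag{20}$$

The choice $(t_1,t_2)=(0,1)$ gives $\limsup_m\mathcal I_m\le\phi(1)$. For the converse, (8) gives $\mathcal I_m(t_2)\ge F(ct_2I)$, while $\phi(t_2)\le\mathcal H$. Taking $t_1=1$ in (20) yields

$$\liminf_m\mathcal I_m\ge\phi(1)+F(ct_2I)-\mathcal H .$$

Since $F(ct_2I)\to\mathcal H$ as $t_2\to\infty$, this proves (i) under (8).

In general, replace $\Lambda_m$ by $\min(\Lambda_m,a)+cI$, where the minimum truncates eigenvalues. Approximate its square root uniformly, with error tending to zero, by Fejér means. This produces a real channel with finitely many taps. It satisfies (8) with a smaller constant, and it satisfies (A2), which is stable under these uniform perturbations. By (A1), (3) and (7), the changes in $\mathcal I_m$ and $\phi$ vanish as $a\to\infty$ and $c\to0$.

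*Part (ii).* Write $\mathrm{mmse}(r)$ for the minimum mean square error per symbol. Under the perturbations of $\rho$ used below, $\phi$ is continuous by (7), and limits of saddle points are saddle points. All minimizers therefore converge to $S_\star$.

Let $S_s$ be a minimizer for $\Lambda+sI$, whose law we denote by $\rho_s$. By (2), part (i), (7) and concavity of the log-determinant,

$$\frac s2\liminf_m\liminf_N\mathrm{mmse}(r)\ge\phi(\rho_s)-\phi(\rho)\ge\frac s2\operatorname{tr}E(S_s).$$

Letting $s\to0$ gives

$$\liminf_m\liminf_N\mathrm{mmse}(r)\ge\operatorname{tr}E(S_\star). \tag{21}$$

Next put $\Lambda^\circ=(1-s)\min(\Lambda_m,a)$. For $0\le t\le s$, let $r_t$ have symbol $\Lambda^\circ+t\Lambda_m\preceq\Lambda_m$. Realize these outputs as nested degraded versions of $r$.

Apply Proposition 1 to a finite-tap approximation of $\Lambda^\circ+cI$. Its output can be simulated from $r_0$ and a memoryless observation with Gram matrix $2cI$. Include this observation and the simulated output in $U$. Then asymptotically $I(b;U|r_0)\le\varepsilon'N$, where $\varepsilon'=\varepsilon+c\operatorname{tr}\Sigma$.

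Let $D_t=\mathbb E[b|r_t,U]-\mathbb E[b|r_t]$. By (2),

$$\frac d{dt}I(b;U|r_t)=-\tfrac12\,\mathbb E\|HD_t\|^2 .$$

Hence some $t$ satisfies $\mathbb E\|HD_t\|^2\le2\varepsilon'N/s$. Also $\mathbb E D_tD_t^T\preceq\|\Sigma\|I$. By Szegő's theorem, the eigenvalue distribution of the finite section of $J$ converges to that of $\Lambda_m(\omega)$. Splitting the spectrum at $\kappa>0$ gives, asymptotically,

$$N^{-1}\mathbb E\|D_t\|^2\le\frac{2\varepsilon'}{s\kappa}+K\|\Sigma\|\,\rho(\lambda_{\min}(\Lambda)\le\kappa). \tag{22}$$

Choose $\kappa$, $s$ and $1/a$ small, and then $c$ and $\varepsilon$ much smaller. The right side of (22) is then arbitrarily small.

Since $\Lambda\succ0$ almost surely, $S_\star\succ0$. Add independent Gaussian noise, also included in $U$, to the $z_i$ of Proposition 1(c), so that their limiting noise covariance is close to $S_\star^{-1}$. Apply the single-symbol posterior mean to obtain estimators $y_i$. The law of $(b_i,y_i)$ is arbitrarily close to the law claimed in (ii). In particular, the mean square error of $y$ is close to $\operatorname{tr}E(S_\star)$.

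By (21) and (22), the quantities $\mathrm{mmse}(r)$, $\mathrm{mmse}(r_t)$ and $\mathrm{mmse}(r_t,U)$ are all close to this value. Orthogonality of conditional expectations now shows that

$$\mathbb E[b|r],\qquad\mathbb E[b|r_t],\qquad\mathbb E[b|r_t,U],\qquad y$$

are successively close in mean square per symbol. This proves (ii).

*Part (iii).* Minimality was used only to compare saddle points generated by the recursions of Lemmas 1 and 2, and limits of saddle points. These recursions and all the channel approximations preserve commutation with the group. The same proof therefore applies within the commuting matrices. ∎

## 4. Application

### 4.1. Channels with many weak paths

Consider

$$\hat H_m(\omega)=h_0+\sum_{j=1}^m\sigma_jG_j\,e^{\mathrm i d_j\omega},\qquad \sum_j\sigma_j^2=1,\qquad\max_j\sigma_j^2=O(1/m), \tag{23}$$

where $h_0$ is a fixed direct path. Let $G$ be a centred real Gaussian $L\times K$ matrix with arbitrary covariance, and let $G'$ be an independent copy.

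**Proposition 2.** *Let $\rho$ be the law of $W^\dagger W$, where $W=h_0+(G+\mathrm iG')/\sqrt2$. The channels (23) are diffuse with limit $\rho$ in each of the following cases.*

*(a) The delays are $d_j=2^j$, and the $G_j$ are deterministic and uniformly bounded, with $\sum_j\sigma_j^2\,G_j\otimes G_j\to\mathbb E\,G\otimes G$.*

*(b) The $d_j$ are arbitrary distinct integers, and the $G_j$ are independent copies of $G$. Here the conclusion holds almost surely.*

*Proof.* First take the symbols in (A2) to be monomials in the entries of $\hat H_m-h_0$ and their conjugates, of total degree $n$. The $(0,d)$ entry of the product is a sum of terms of size $O(m^{-n/2})$. It is indexed by those solutions of

$$\pm d_{j_1}\pm\dots\pm d_{j_n}=d \tag{24}$$

that the projections allow, with the signs fixed.

(a) Divide the indices into clusters at gaps exceeding $\log_2n+2$. The lowest cluster with nonzero sum has the same $2$-adic valuation as $d$, so it has $O_n(1)$ possible positions. Subtracting it and repeating pins every cluster with nonzero sum. A cluster with zero sum has at least two members.

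For $d\ne0$ there are consequently $O(m^{(n-1)/2})$ solutions, and the entry is $O(m^{-1/2})$. For $d=0$ with no projections, only cancelling pairs contribute in the limit. They give the moments of $W-h_0$.

(b) Expand the second moment by Wick's formula. For $d\ne0$, equation (24) involves some pair variable with a nonzero coefficient and determines it from the others. The second moment is therefore $O(1/m)$.

For $d=0$ with no projections, the same argument shows that the variance is $O(1/m)$. It also shows that only pairs of opposite signs contribute to the limiting mean.

All $L^q$ norms of a Gaussian polynomial of fixed degree are comparable for finite $q$ [25]. Only polynomially many positions are reachable, so there are polynomially many distinct choices of $d$ and of the projections. A union bound and the Borel–Cantelli lemma give almost sure uniform convergence.

In both cases, convergence of moments proves (A1). Finally, approximate the $k$ bounded continuous functions in (A2) by polynomials in $L^{2k}$ of the law of $W$. By Hölder's inequality and Riesz's theorem, the change in any entry of the product is small, uniformly in the projections. ∎

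In case (b) the theorem applies to a single realization, held fixed as $N\to\infty$. Case (a) includes the explicit filter $m^{-1/2}\sum_{j\le m}e^{\mathrm i2^j\omega}$.

### 4.2. Kronecker model

Consider a complex channel with phase-shift keying on at least three phases. A common rotation of all symbols by one phase step satisfies the hypothesis of part (iii). The symmetric matrices commuting with it are exactly the complex Hermitian ones. In complex notation, (4) keeps its form without the factor $1/2$.

Let the paths in Proposition 2(b) be independent copies of

$$H_{\rm K}=N_0^{-1/2}R_r^{1/2}ZR_t^{1/2},$$

where $Z$ has independent circular Gaussian entries, and let $h_0=0$. The limiting complex frequency response has the law of $H_{\rm K}$. Almost surely,

$$\mathcal I_m\longrightarrow\min_S\Big\{F(S)+\mathbb E\ln\det\big[I+E(S)(H_{\rm K}^\dagger H_{\rm K}-S)\big]\Big\},$$

where $S$ ranges over the positive semidefinite Hermitian solutions of

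$$\mathbb E\big[I+E(S)(H_{\rm K}^\dagger H_{\rm K}-S)\big]^{-1}=I .$$

This holds for every fixed number of antennas, all correlation matrices $R_r$ and $R_t$, and every noise level $N_0>0$. The eigenvectors of $R_t$ enter through $F(S)$, in agreement with the dependence found in [4].

With one antenna, $S=s$ and $E=\chi$ are scalars. The matrix integration function of [3] is

$$G(-\chi)=\mathop{\rm Extr}_\gamma\Big\{\gamma\chi-1-\int\ln[\chi(\gamma+\lambda)]\,d\rho(\lambda)\Big\}.$$

Equation (5) places the extremum at $\gamma=\chi^{-1}-s$. The saddle-point equation becomes $s=G'(-\chi)$, and

$$\Phi=F(s)-s\chi-G(-\chi).$$

This is the replica-symmetric formula of [2, 3] for a matched receiver, with $\chi=1-q$. For one real antenna, including BPSK, the same calculation holds with the corresponding factors of $1/2$.

## 5. Summary

For convolution channels satisfying (A1) and (A2), we have proved the matrix integration formula for the information rate, for every finite vector alphabet with nondegenerate covariance and every noise level. The single-symbol description of the posterior mean also holds when the minimizer is unique and the limiting Gram matrix is nonsingular. Translation invariance supplies what the Haar average supplies in the replica calculation: it lets the best saddle point propagate, with messages that cost a vanishing amount of information.

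Three questions are not settled here. Condition (A2) excludes persistent correlations at nonzero delays. Large deterministic matrices without translation invariance are not covered. Finally, the proof determines optimal performance but does not provide an efficient demodulator.

## Appendix A. A central limit theorem for flat filters

All filters below are real, finitely supported and depend on $m$. We write $(A\xi)_i=\sum_jA_j\xi_{i+j}$. A filter is *tame* if its Fourier transform is bounded in every $L^q$, $q<\infty$, uniformly in $m$. A finite family of tame filters is *flat* if any members $A,A'$, possibly equal, satisfy

$$A_0=0,\qquad\sup_j|A_j|\to0,\qquad\sup_{d\ne0}\Big|\sum_jA_jA'_{j+d}\Big|\to0 .$$

Let $u_j$ be independent and identically distributed vectors with all moments finite, independent of the Gaussian noise $\eta$. Define finitely many scalar fields recursively by

$$X^s=B^s\eta+\sum_aA^{s,a}\xi^{s,a},\qquad \xi^{s,a}_j=P^{s,a}(u_j,X_j^1,\dots,X_j^{s-1})-\text{mean}.$$

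Here the $P^{s,a}$ are fixed polynomials, the components of $B^s$ are tame, and the $A^{s,a}$ form a flat family. Pass to a subsequence on which the $\ell^2$ inner products of the filters converge. Let $Z$ be centred Gaussian and independent of $u_0$, with covariance defined recursively by

$$\mathbb EZ^sZ^t=\lim\langle B^s,B^t\rangle+\sum_{a,a'}\lim\langle A^{s,a},A^{t,a'}\rangle\operatorname{Cov}\big(P^{s,a}(u_0,Z),P^{t,a'}(u_0,Z)\big). \tag{A.1}$$

**Lemma 3.** *If $\mathbb E\,\nabla_ZP^{s,a}(u_0,Z)=0$ for all $s,a$, then all moments of $(u_0,X_0)$ converge to those of $(u_0,Z)$.*

This is a counterpart for convolutions of the state evolution in [10], with no rate imposed on the entries. The contraction criterion below is that of Nualart and Peccati [26].

*Proof. An inequality.* Let $\alpha,\beta,\alpha',\beta'$ be groups of circle variables, and let $\theta$ be the sum of all the variables. Let $f(\alpha,\beta)$, $f'(\alpha',\beta')$, $v(\alpha,\alpha')$ and $v'(\beta,\beta')$ each have at least one argument. Then

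$$\sum_j\Big|\int e^{\mathrm ij\theta}ff'vv'\Big|\le\max\big(\|fv\|_2\|f'v'\|_2,\ \|fv'\|_2\|f'v\|_2\big). \tag{A.2}$$

Indeed, either $\alpha,\beta'$ are both nonempty or $\beta,\alpha'$ are both nonempty. In the first case, integrate $fv$ over $\alpha$ and $f'v'$ over $\beta'$, each with its part of the exponential. The Cauchy–Schwarz and Bessel inequalities give the first bound. The second case is symmetric.

*Gaussian site variables.* Suppose that $u_j$ is standard Gaussian, and let $g^c$ denote the coordinates of $(u,\eta)$. A *field of order $p$* is a Wick polynomial

$$Y_i=\sum_{j_1,\dots,j_p}f(j_1,\dots,j_p)\,{:}g^{c_1}_{i+j_1}\cdots g^{c_p}_{i+j_p}{:}$$

whose kernel has a Fourier transform bounded in every $L^q$, $q<\infty$. By Wick's formula [25], a product of fields is a sum of fields whose kernels are contractions of the original kernels. A filter multiplies $\hat f$ by $\hat A$ evaluated at the sum of the frequencies.

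Hölder's inequality therefore shows that finite sums of fields are closed under products, and that centred sums are closed under tame filters. Call a field *negligible* if $\|\hat f\|_2\to0$. By interpolation, all its finite $L^q$ norms then vanish. These operations thus preserve negligibility.

Call a field of positive order *primitive* if, for every division of its arguments into two nonempty groups, the operator norm of its kernel tends to zero. Fields of order one are primitive. Let $\diamond$ denote the Wick product, whose kernel is the tensor product. Call $Y\diamond Y'$ *composite* if both factors have positive order. We need three facts.

1. *A flat filter maps a composite field to a primitive one.* The new kernel is $\hat A(\theta)\hat f\hat f'$. Truncate $\hat f$ and $\hat f'$ at height $a$. By (A.2), the truncated kernel has operator norm at most $a^2\sup_j|A_j|$. By Hölder's inequality, the remainder has $L^2$ norm $O(1/a)$. Let $m\to\infty$ and then $a\to\infty$.

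2. *For composite $D,D'$, the sum $\sum_j|\mathbb E D_0D'_j|$ is bounded.* Each Wick pairing has the form (A.2), whose right side is at most the product of four $L^4$ norms.

3. *Primitive fields multiply like Gaussian variables, up to negligible fields.* In the Wick expansion of their product, suppose that two kernels are joined along a nonempty proper subset of the arguments of one of them. Contracting these two first gives a kernel of vanishing $L^2$ norm. Further contractions preserve this. The remaining terms pair some factors completely, giving their covariances, and form the Wick product of the rest.

We prove by induction that each $X^s$ is a sum of primitive fields with the stated limiting covariances. Fact 3 then gives convergence of moments. It also gives the Hermite expansion

$$P(u,X)=\sum_\nu\frac{\mathbb E\,\partial^\nu P(u_0,Z)}{\nu!}\,(u,X)^{\diamond\nu}+\text{negligible}$$

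in the fields already constructed. The terms linear in $X$ vanish by hypothesis, and centring removes the constant. Hence

$$\xi_j=c\cdot u_j+D_j+\text{negligible},$$

where $D$ is a sum of composite fields. By fact 1, $A\xi$ is a sum of primitive fields.

Fields of different orders are orthogonal. Thus $(A\xi)_0$ is asymptotically uncorrelated with $(B\eta)_0$, and also with $u_0$ because $A_0=0$. Fact 2 and flatness give

$$\mathbb E(A\xi)_0(A'\xi')_0=\langle A,A'\rangle\,\mathbb E\,\xi_0\xi'_0+o(1).$$

This is (A.1) and completes the induction. The lemma follows whenever $u_j$ is a polynomial image of a Gaussian vector.

*General site variables.* For an arbitrary law $\mu$ of $u_0$, recursively subtract from each $P^{s,a}$ the linear term that enforces the hypothesis. For the given law this changes nothing.

The difference between a fixed moment of $(u_0,X_0)$ and its proposed limit is then a polynomial $p_m$ in finitely many moments of $\mu$. Its degree is bounded independently of $m$. We have shown that $p_m\to0$ at the moment vectors of polynomial images of Gaussians.

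The closure of this set contains the moment vectors of all finitely supported laws, so it has nonempty interior. No nonzero polynomial vanishes on the set. Evaluation at finitely many of its points therefore determines a polynomial of the given degree. All coefficients of $p_m$ tend to zero, which proves the lemma. ∎
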